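# Optimal p-Value Exponents in RDD and RKD Using a Long One-Sided Placebo Zone under Stationary Gaussian Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kettlewell and Siminski (2022) base inference in discontinuity designs on the assumption that placebo estimates are normal and serially correlated. We determine how much significance this assumption can deliver. A p-value is called valid if it controls size under every cubic trend plus stationary Gaussian errors. We evaluate it on equally spaced data with a cubic trend, independent $\mathcal N(0,\sigma^2)$ errors, $N$ placebo-zone observations and $M$ treated observations. For a constant effect $\tau$, put $\theta=|\tau|\sqrt N/\sigma$. When $M=o(N)$, and under growth conditions on $\theta$, the smallest attainable p-value is $\exp\{-(1+o(1))\frac\theta2\tanh(\theta M/N)\}$. The lower bound holds in finite samples for all tests, and an explicit placebo test matches it without knowing any parameter. The exponent is of order $N^{1/2}$ for a fixed jump when $N^{1/2}\ll M\ll N$, and of order $N^{1/4}$ for a fixed kink when $N^{3/4}\ll M\ll N$. We find both constants. An example shows that a fixed jump in the middle of the sample permits a strictly smaller exponent than the one-sided design with the same sample size.

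## 1 Introduction

Many programs assign treatment according to whether a running variable $x$ exceeds a threshold. Regression discontinuity designs (RDD) and regression kink designs (RKD) measure the resulting change in the level or slope of an outcome. A benchmark model is

$$Y=f(x)+(\tau+\vartheta x)\mathbf 1(x>0)+\sigma\varepsilon, \tag{1}$$

where $f$ is a smooth trend, $\tau$ is the jump and $\vartheta$ is the kink. Researchers often judge their estimate against estimates at placebo thresholds, where no policy changes.

Kettlewell and Siminski (2022) (KS) use a whole zone of such thresholds. They prove that it selects the best estimator asymptotically when $f$ is cubic, $x$ is uniform and the errors are homoskedastic. Their Section 5 turns to inference. Neighbouring placebo estimates are highly correlated, and in their main application 1,826 of them amount to an effective sample size (ESS) of 10. Their rank-based approach can then report only $p<0.2$. They therefore prefer to assume that the placebo estimates are normal, and to use a $t$ distribution with $\mathrm{ESS}-1$ degrees of freedom. This procedure is supported by simulations.

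This leaves open how much normality is worth. A different estimator, or a different correction for serial correlation, might justify much smaller p-values. Conventional p-values under a fixed alternative decay exponentially in the number of observations used. One might hope that a long placebo zone would recover this rate.

In this paper we show that it cannot, and we identify the correct rate and constant. We work in KS's cubic model with equally spaced data and normal errors. We require size control under all stationary Gaussian errors, and measure performance under independent errors. With $N$ observations in the placebo zone and $M$ on the other side, the results for fixed effects are in Table 1.

**Table 1: Largest attainable $\log(1/p)$, to first order**

| Design | Range of $M$ | Exponent |
|---|---|---|
| Jump | $N^{1/2}\ll M\ll N$ | $\lvert\tau\rvert\sqrt N/(2\sigma)$ |
| Kink without a jump | $N^{3/4}\ll M\ll N$ | $\sqrt{\lvert\vartheta\rvert/(2\sigma)}\,N^{1/4}$ |
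| Jump without a kink, central threshold | $M=N$ | between $2^{-1/2}$ and $2^{-1/4}$ times $\lvert\tau\rvert\sqrt{N+M}/(2\sigma)$ |

For a constant effect we also give finite-sample bounds. These describe the transition from the conventional exponent to the square-root exponent.

Several literatures are related. Ganong and Jäger (2018) justify placebo inference through a randomly located threshold, whereas our threshold is fixed. Andrews (2003) compares an end-of-sample statistic with its rolling counterparts and obtains asymptotic validity. Barber and Pananjady (2026) bound the error of rank-based calibration in terms of dependence coefficients. Keshavarz, Scott and Nguyen (2018) and Enikeeva, Munk, Pohlmann and Werner (2020) derive detection boundaries for changes in mean with a given or restricted Gaussian covariance. Dou (2024) obtains optimal tests for a mean under restrictions on the spectrum.

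Our null hypothesis is nearest to that of Pötscher and Preinerstorfer (2018, 2019). They also allow every stationary Gaussian error process, and they characterize when autocorrelation-robust statistics admit size-controlling critical values. To our knowledge, no earlier result determines how small a p-value for a jump or kink can be under this null.

Our criterion is in the spirit of Bahadur (1967). The search for a null closest to the alternative in Kullback–Leibler divergence also underlies the work of Grünwald, de Heide and Koolen (2024). It is well known that level shifts resemble persistent noise (Perron, 1990). Our contribution is to measure that resemblance: we construct an explicit autoregression and show that, to first order, no stationary Gaussian process is harder to reject.

Section 2 states the results. Section 3 describes the test that attains them. Section 4 concludes with practical considerations. The proofs are in Appendices A–C.

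## 2 Optimal Inference Using a Placebo Zone

### 2.1 Setting

Let $N\ge5$, $1\le M\le N$ and $n=N+M$. We observe $Y_1,\dots,Y_n$ at $x_t=(t-N)/N$. The first $N$ observations form the placebo zone, and the last $M$ are treated. A zone on the treated side reduces to this case by reversing the order and absorbing $\tau+\vartheta x$ into $f$.

We write $P$ and $E$ for probability and expectation under (1), where $f$ is a polynomial of degree at most three and the $\varepsilon_t$ are independent standard normal. The null hypothesis of no effect is

$$H_0:\quad Y_t=f_0(x_t)+U_t,$$

where $f_0$ is any polynomial of degree at most three and $U$ is any mean-zero stationary Gaussian sequence. A p-value $p\in[0,1]$ is **valid** if $Q(p\le\alpha)\le\alpha$ for all $\alpha$ and all $Q\in H_0$.

This null formalizes the premise of KS's parametric approach. Take any linear estimator that returns zero on quadratics, such as symmetric local linear RDD. Under $H_0$, its estimates at successive thresholds form a stationary Gaussian sequence. So a procedure that controls size whenever these estimates are stationary and Gaussian is valid in our sense.

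A sequence $C_N\to\infty$ is the **optimal exponent** if two conditions hold:

1. Every sequence of valid p-values satisfies $P\{\log(1/p)>(1+\epsilon)C_N\}\to0$ for all $\epsilon>0$.
2. Some sequence of valid p-values, constructed without knowledge of $(f,\tau,\vartheta,\sigma)$, satisfies $\log(1/p)/C_N\to1$ in probability.

Thus power can tend to one at level $e^{-(1-\epsilon)C_N}$, and must tend to zero at level $e^{-(1+\epsilon)C_N}$.

### 2.2 Jumps

**Theorem 1.** *Let $\vartheta=0$ and $\tau\neq0$, and define*

$$\theta=\frac{|\tau|\sqrt N}{\sigma},\qquad C=\frac\theta2\tanh\frac{\theta M}{N},\qquad \bar C=\Big(1+\frac{3M}N\Big)C.$$

*(a) Every valid p-value satisfies $E\log(1/p)\le\bar C+\log(\bar C+2)+2$. For $0<\alpha\le e^{-\bar C}$, it also satisfies*

$$P(p\le\alpha)\le\exp\Big\{-\Big(\sqrt{\log(1/\alpha)}-\sqrt{\bar C}\Big)^2\Big\}.$$

*(b) The p-value $p^*$ defined in Section 3 is valid. If $1\le\theta\le N^{2/3}$, then*

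$$E\log(1/p^*)\ge C-11\log(18+\theta).$$

*(c) If $M/N\to0$, $\theta\le N^{2/3}$ and $C/\log(18+\theta)\to\infty$, then $C$ is the optimal exponent.*

Part (a) uses a single null distribution: the true trend plus a stationary autoregression of order $M-1$ with nonnegative coefficients. The bound therefore applies even to a researcher who knows $f$.

KS's model also lets the effect vary linearly with $x$. This does not change the answer for a fixed jump.

**Corollary 1.** *Fix $\tau\ne0$, $\vartheta$ and $\sigma$. If $M/\sqrt N\to\infty$ and $M/N\to0$, the optimal exponent is $|\tau|\sqrt N/(2\sigma)$.*

### 2.3 Kinks

**Theorem 2.** *Let $\tau=0$, and fix $\vartheta\ne0$ and $\sigma$. If $M/N^{3/4}\to\infty$ and $M/N\to0$, the optimal exponent is*

$$\sqrt{\frac{|\vartheta|}{2\sigma}}\;N^{1/4}.$$

### 2.4 Placebo data on both sides of the threshold

KS (Section 5.3) consider zones that are split by the threshold. They use the calculation for a contiguous zone as a lower bound on the ESS of a split zone. For attainable significance, the ordering is the reverse.

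**Theorem 3.** *Let $M=N\to\infty$ and $\vartheta=0$, and fix $\tau\ne0$ and $\sigma$. For every $\epsilon>0$, every sequence of valid p-values satisfies*

$$\log(1/p)\le(2^{-1/4}+\epsilon)\frac{|\tau|\sqrt n}{2\sigma}$$

*with probability tending to one. Some valid sequence satisfies $\log(1/p)\ge(2^{-1/2}-\epsilon)|\tau|\sqrt n/(2\sigma)$ with probability tending to one.*

In Corollary 1, $n/N\to1$, so the corresponding factor there is 1. Moving the threshold to the middle loses between 15% and 30% of the exponent. The reason is that a stationary process can make the second half of the sample a shifted, sign-reversed copy of the first, up to independent noise.

## 3 A test that attains the bound

Choose weights $g=(g_0,\dots,g_{M-1})\ne0$ and compute the rolling statistics

$$X_t=\sum_{k=0}^{M-1}g_kY_{t+k},\qquad t=1,\dots,N+1.$$

The last of these uses exactly the treated observations. The other $N$ serve as placebos. Let $R$ be the residual sum of squares from regressing $X_1,\dots,X_N$ on a cubic in $t$. Let $R^+$ be the same quantity with $X_{N+1}$ included. With $\nu=N-4$, set

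$$\ell=\nu\log(R^+/R),\qquad \pi(\ell)=10^{-6}(18+\ell)^9e^{-\ell/2}, \tag{2}$$

where $0/0=1$ and $\pi(\infty)=0$. Equivalently, $\ell=\nu\log(1+\hat t^2/\nu)$, where $\hat t$ is the usual studentized error in predicting $X_{N+1}$ from the placebos.

This differs from KS's procedure in two ways. The placebos include windows that straddle the true threshold, and the degrees of freedom are not reduced for serial correlation. Appendix B shows that $\pi(\ell)$ nevertheless controls size for every $g$.

For $j=1,\dots,N$, define $r_j$ by $2\sinh(r_j/2)=j/N$. Let $\ell_j$ be the statistic with weights

$$g_k=\cosh\{(M-\tfrac12-k)r_j\}. \tag{3}$$

Our p-value selects among these kernels with a Bonferroni correction:

$$p^*=\min\Big\{1,\ \min_{1\le j\le N}j(j+1)\pi(\ell_j)\Big\}. \tag{4}$$

The test and the lower bound come from the same least squares problem. Fit an autoregression to the standardized noise plus the treatment effect, and let $v$ be its innovation variance. The fitted process is a null at divergence about $\frac N2\log v$ from the truth. Its expected forecast errors over the treated observations are proportional to weights of the form (3). The test with those weights gives $\log(1/p)$ of about $\frac N2\log v$.

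## 4 Conclusion and practical considerations

With a long one-sided zone, stationarity and normality support p-values that are exponentially small in $\sqrt N$ for a fixed jump and in $N^{1/4}$ for a fixed kink. Under the conditions of Section 2, no estimator or degrees-of-freedom adjustment improves our constants while remaining valid.

### 4.1 How wide should the placebo zone be?

Let $z=|\tau|\sqrt M/\sigma$. A researcher who knew the trend and the error distribution would obtain the exponent $z^2/2$. The exponent in Theorem 1 can be written as

$$C=\frac{z^2}{2}\cdot\frac{\tanh u}{u},\qquad u=z\sqrt{M/N}.$$

The relevant comparison is therefore between $z^2$ and $N/M$, the number of non-overlapping windows in the zone. A zone with $z^2$ windows retains 76% of the conventional exponent. A zone with $4z^2$ windows retains 92%.

### 4.2 How much room does the ESS adjustment leave?

The following plug-in calculation is only a guide and is not used in our proofs. Local linear RDD with a uniform kernel and $h$ observations on each side has variance about $8\sigma^2/h$. Its placebo estimates have first autocorrelation about $1-9/(2h)$. Hence $\mathrm{ESS}\approx9N/(4h)$ and $t^2\approx\tau^2h/(8\sigma^2)$.

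The nominal exponent is then about $\frac12\mathrm{ESS}\log(1+t^2/\mathrm{ESS})$. Its maximum over $h$ is about $0.21\,\theta$, against the optimal $0.5\,\theta$. At $h\asymp N^{6/7}$, the order that minimizes mean squared error under a cubic trend, it is only of order $N^{1/7}\log N$.

### 4.3 What remains open?

The test $p^*$ is designed to attain the exponent, and it is very conservative at conventional levels: $\pi(\ell)$ falls to 0.05 only near $\ell=56$. We have not optimized the polynomial factor in (2). The test also relies on the global cubic trend, and it tests the joint null of no jump and no kink. Finally, we have not determined the exact constant when $M$ is proportional to $N$.

## Appendix A: Lower bounds on valid p-values

A valid p-value must control size under each individual null. It is therefore enough to exhibit one stationary process close to the alternative. Lemma 1 converts closeness into a bound by a standard Rényi divergence argument (compare Bun & Steinke, 2016).

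**Lemma 1.** *Suppose that, after subtracting a fixed vector and dividing by $\sigma$, the data have law $\mathcal N(m,I)$ under $P$ and $\mathcal N(0,T)$ under some $Q\in H_0$. Suppose $T\succeq I$ and*

$$\mathrm{KL}:=\tfrac12\{\log\det T+\operatorname{tr}T^{-1}-n+m'T^{-1}m\}\le K,$$

*where $K>0$. Then both bounds of Theorem 1(a) hold with $K$ in place of $\bar C$.*

*Proof.* Put $H=I-T^{-1}$, whose eigenvalues lie in $[0,1)$. Under $P$, the log likelihood ratio is

$$\Lambda=\mathrm{KL}-\tfrac12(\varepsilon'H\varepsilon-\operatorname{tr}H)+m'T^{-1}\varepsilon .$$

Diagonalize $H$ and use $y-\log(1+y)\le y^2/2$ for $y\ge0$. For $x\ge0$ this gives

$$\log Ee^{x(\Lambda-\mathrm{KL})}\le x^2\big(\tfrac14\operatorname{tr}H^2+\tfrac12m'T^{-2}m\big)\le x^2\,\mathrm{KL}.$$

The last step uses $T^{-2}\preceq T^{-1}$ and $-\log(1-y)-y\ge y^2/2$ on $[0,1)$. By Hölder's inequality,

$$P(p\le\alpha)\le(Ee^{x\Lambda})^{1/(1+x)}\alpha^{x/(1+x)}\le e^{xK}\alpha^{x/(1+x)}.$$

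Taking $1+x=\sqrt{\log(1/\alpha)/K}$ gives the tail bound.

For $0<x<1$, Jensen's inequality and validity give

$$xE\log(1/p)-\mathrm{KL}\le\log E_Qp^{-x}\le-\log(1-x).$$

Taking $x=(K+1)/(K+2)$ gives the bound on the mean. ∎

We now construct the nulls. Let $s_k=\{\tau+\vartheta(k+1)/N\}/\sigma$ for $0\le k<M$. Let $S$ be the $M\times M$ lower triangular matrix with entries $s_{i-k}$. For a real power series $A(z)=\sum_kA_kz^k$ with $A_0=1$, write $\|A\|^2=\sum_kA_k^2$ and

$$b=S(A_0,\dots,A_{M-1})',\qquad \Psi(A)=\|A\|^2+\|b\|^2/N.$$

**Lemma 2.** *Let $A$ be analytic and nonzero on a neighbourhood of the closed unit disc. Write $-\log A=\sum_{k\ge1}c_kz^k$ and $\beta=\sum_kkc_k^2$. If $v\ge\Psi(A)$ and $v\ge|A|^2$ on the unit circle, then Lemma 1 applies with $K=(n\log v+\beta)/2$.*

*Proof.* Let $U$ be the causal stationary solution of $\sum_kA_kU_{t-k}=\sqrt v\,e_t$, with independent standard normal $e_t$. Take the null $Y_t=f(x_t)+\sigma U_t$, and let $T$ be the covariance of $U_1,\dots,U_n$. The spectral density $v/|A|^2$, taken relative to $d\omega/2\pi$, is at least one. So $T\succeq I$.

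Let $L$ be the $n\times n$ lower triangular Toeplitz matrix of $A$. The vector $LU$ equals $\sqrt v\,(e_1,\dots,e_n)'$ plus a function of $U_0,U_{-1},\dots$, and these two terms are independent. Thus $LTL'\succeq vI$, so $T^{-1}\preceq L'L/v$. Since $m=(0,s)$ and $Lm=(0,b)$,

$$\operatorname{tr}T^{-1}+m'T^{-1}m\le(n\|A\|^2+\|b\|^2)/v\le n.$$

Finally, $\det T$ is a product of one-step prediction variances, each at least $v$. Hence $\det T/v^n$ is nondecreasing in $n$. The strong Szegő theorem states that, for a smooth positive spectral density whose logarithm has Fourier coefficients $d_k$,

$$e^{-nd_0}\det T\to\exp\sum_{k\ge1}k|d_k|^2$$

(Grenander & Szegő, 1958). Here $d_0=\log v$ and $d_k=c_k$ for $k\ge1$. Therefore $\log\det T\le n\log v+\beta$. ∎

## Appendix B: Validity and power of the placebo test

The key fact is that the prediction variances of a stationary sequence cannot rise as the history grows. If the last observation is hard to predict, so were all the earlier ones. González and Rojas (2019) use this monotonicity to bound Toeplitz determinants in deviation inequalities for first-order autoregressions.

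Let $D\in\mathbb R^{\nu+1}$ be the fourth differences of $X_1,\dots,X_{N+1}$. A superscript $\circ$ denotes the first $\nu$ coordinates. Let $\Gamma_k$ be the covariance of $k$ consecutive fourth differences of unit white noise, with $\det\Gamma_0=1$. The exact formula for Toeplitz determinants with symbol $|1-z|^8$ (Böttcher & Widom, 2005) gives the prediction variances

$$\gamma_k=\frac{\det\Gamma_{k+1}}{\det\Gamma_k}=\frac{k!\,(k+8)!}{(k+4)!^2},\qquad\text{so}\qquad 0\le\log\gamma_k\le\frac{16}{k+1}. \tag{5}$$

The kernel of the fourth-difference map is the space of cubics. Therefore

$$R=D^{\circ\prime}\Gamma_\nu^{-1}D^\circ,\qquad R^+=D'\Gamma_{\nu+1}^{-1}D=R+W^2.$$

Here $W=W(D)$ is the last coordinate of $D$, minus its best linear predictor from $D^\circ$ under $\Gamma_{\nu+1}$, divided by $\sqrt{\gamma_\nu}$.

**Lemma 3.** *For every $g$, every $Q\in H_0$ and every $y>0$, we have $Q(\ell>y)\le\pi(y)$.*

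*Proof.* We use only that $D$ is mean-zero Gaussian with Toeplitz covariance. The event in question is $\{W^2>\kappa R\}$, where $\kappa=e^{y/\nu}-1$. This set is open. By adding a vanishing multiple of the identity and using the portmanteau theorem, we may assume that the covariance is nonsingular.

For $\eta>0$, let $Z\sim\mathcal N(0,\eta^2\Gamma_{\nu+1})$ be independent of $D$, and put $\tilde D=D+Z$. The covariance of $\tilde D$ is Toeplitz, so its successive prediction variances satisfy $v_0\ge\dots\ge v_\nu$. Conditioning also on $D$ shows that $v_k\ge\eta^2\gamma_k$.

Let $w=\operatorname{Var}(W(D)\mid\tilde D^\circ)$. The variable $W(Z)$ has variance $\eta^2$ and is independent of $(D,Z^\circ)$. Hence

$$v_k\ge v_\nu=\gamma_\nu(w+\eta^2)\ge w+\eta^2. \tag{6}$$

The variance $w$ is continuous in $\eta$ and lies between $\operatorname{Var}(W\mid D^\circ)>0$ and $\operatorname{Var}W$. We can therefore choose $\eta$ so that $w/\eta^2=q\kappa$, where $q=y/(1+y)$.

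Evaluating the density of $\tilde D^\circ$ at zero gives

$$E_Qe^{-R/(2\eta^2)}=\prod_{k=0}^{\nu-1}(\eta^2\gamma_k/v_k)^{1/2}.$$

By Bayes' rule, reweighting the law of $D$ by $e^{-R/(2\eta^2)}$ gives its conditional law given $\tilde D^\circ=0$. Under that law, $W\sim\mathcal N(0,w)$. Consequently

$$Q(W^2>\kappa R)\le E_Q\exp\frac{W^2/\kappa-R}{2\eta^2}=(1-q)^{-1/2}\prod_{k=0}^{\nu-1}(\eta^2\gamma_k/v_k)^{1/2}.$$

Put $x=\log(1+q\kappa)$. Concavity of the logarithm gives $y-1\le qy\le\nu x\le y$. By (5), (6) and $v_k\ge\eta^2\gamma_k$,

$$\log(\eta^2\gamma_k/v_k)\le-x+\min\{x,16/(k+1)\}.$$

The minima sum to at most $\int_0^\nu\min(x,16/u)\,du\le16+16\log(1+y/16)$. Thus

$$Q(\ell>y)\le(1+y)^{1/2}e^{-(y-1)/2}e^8(1+y/16)^8\le\pi(y).$$

The last step uses $e^{8.5}16^{-8}<2\times10^{-6}$ and $(1+y)^{1/2}\le(18+y)/8$. ∎

The function $\pi$ is continuous and strictly decreasing on $[0,\infty)$, and $\sum_j1/\{j(j+1)\}\le1$. Hence (4) is valid for any nonrandom list of weights.

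**Lemma 4.** *Put $G=S'g$, and define*

$$\lambda(g)=\frac{G_0^2}{\sum_{k\ge1}G_k^2+N\|g\|^2},\qquad y=(N-5)\log\{1+\lambda(g)\}.$$

*If $G_0\ne0$, then $E\log\{1/\pi(\ell)\}\ge y/2-9\log(18+y)+5$.*

*Proof.* By invariance of $\ell$, take $f=0$ and $\sigma=1$. Then $X_{N+1-k}$ has variance $\|g\|^2$ and mean $G_k$, with $G_k=0$ for $k\ge M$. For any $u\ne0$, the Cauchy–Schwarz inequality gives

$$\frac{R^+}{R}=1+\frac{W^2}{R}\ge\frac{u^2/\gamma_\nu}{R+(W-u/\sqrt{\gamma_\nu})^2}.$$

The denominator is the residual sum of squares after $u$ is subtracted from $X_{N+1}$. It is at most the corresponding raw sum of squares, whose mean is

$$V+(G_0-u)^2,\qquad V=\sum_{k\ge1}G_k^2+(N+1)\|g\|^2.$$

Take logarithms, apply Jensen's inequality and set $u=G_0+V/G_0$. This yields

$$E\ell\ge\nu\log(1+G_0^2/V)-\nu\log\gamma_\nu\ge\frac{\nu N}{N+1}\log\{1+\lambda(g)\}-16\ge y-16.$$

The function $-\log\pi$ is convex and increasing on $[0,\infty)$. So $E\log\{1/\pi(\ell)\}$ is at least its value at $\max(y-16,0)$. The claim follows because $6\log10-8>5$. ∎

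We will use the following consequence of Lemma 1 three times.

**Lemma 5.** *Suppose $C_N\to\infty$ and Lemma 1 applies with $K=(1+o(1))C_N$. Suppose a valid p-value that uses no unknown parameter has $E\log(1/p)\ge(1-o(1))C_N$. Then $C_N$ is the optimal exponent.*

*Proof.* The tail bound in Lemma 1 gives the first condition in the definition. Integrating it gives $E\{\log(1/p)-K\}_+\le\sqrt{\pi K}+1$. So $Z=\log(1/p)/C_N-1$ satisfies $EZ_+\to0$ and $\liminf EZ\ge0$. Hence $E|Z|=2EZ_+-EZ\to0$. ∎

## Appendix C: Proofs of the main results

### C.1 Proof of Theorem 1

**The autoregression.** Put $\delta=\tau/\sigma$ and $a=\theta/N=2\sinh(r/2)$, so that $\delta^2/N=a^2$. For $-1\le k\le M$, define

$$B_k=\frac{\cosh\{(M-\frac12-k)r\}}{\cosh\{(M-\frac12)r\}}.$$

Put $v=B_{-1}$ and $\phi_k=B_{k-1}-B_k$. Then $B_0=1$, $\phi_0=v-1$, $\phi_M=0$ and

$$\phi_k-\phi_{k+1}=a^2B_k\qquad(0\le k<M). \tag{7}$$

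Let $A(z)=1-\sum_{k=1}^{M-1}\phi_kz^k$. These coefficients $\phi_k$ are positive and decreasing, and they sum to $1-B_{M-1}<1$. So $A$ has no zero in the closed disc.

The partial sums of the coefficients of $A$ are the $B_k$, so $b_k=\delta B_k$. Multiplying (7) by $B_k$ and summing by parts gives

$$\sum_{k=1}^{M-1}\phi_k^2+a^2\sum_{k=0}^{M-1}B_k^2=v-1,\qquad\text{that is,}\qquad\Psi(A)=v. \tag{8}$$

In fact $A$ minimizes $\Psi$. Coefficients of degree $M$ or more only add squares, and (7) for $k\ge1$ gives the first-order conditions in the partial sums. The derivative of $\Psi$ in the direction $z^kA$ therefore vanishes for each $k\ge1$:

$$\sum_iA_iA_{i-k}+N^{-1}\sum_ib_ib_{i-k}=0.$$

Thus $|A(z)|^2+|\sum_ib_iz^i|^2/N$ is constant on the unit circle. Its mean is $v$, so $|A|^2\le v$ there.

**The boundary term $\beta$.** Set $B_k=B_{M-1}$ and $\phi_k=0$ for $k\ge M$. Write $1/A=\sum_ku_kz^k$. Then $u_0=1$, $u_k\ge0$ and $\sum_{i=0}^kB_iu_{k-i}=1$.

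Log-convexity of $\cosh$ gives $B_{k-1}/B_k\le v$, so $\phi_k\le(1-1/v)B_{k-1}$. Hence, for $k\ge1$,

$$u_k=\sum_{i=1}^k\phi_iu_{k-i}\le1-1/v.$$

We also have $k\phi_k\le1$. By (7), $\sum_ii\phi_i\le\sum_{i=0}^{M-1}B_i=(v-1)/a^2$. Differentiating $-\log A$ now gives

$$0\le kc_k=\sum_{i=1}^ki\phi_iu_{k-i}\le1+\frac{(v-1)^2}{va^2}\le2,$$

where the last step uses $1\le v\le e^r$. Moreover, $\sum_kc_k=-\log B_{M-1}\le M\log v$. Therefore $\beta\le2M\log v$, and Lemma 2 gives the divergence bound $\frac12(N+3M)\log v$.

**The size of $v$.** We have $\log v=\int_{-r/2}^{r/2}\tanh(Mr+u)\,du$. This implies

$$(1-a^2/2)\,a\tanh(Ma)\le\log v\le a\tanh(Ma). \tag{9}$$

The upper bound follows from concavity of $\tanh$ on $[0,\infty)$ and $r\le a$. For the lower bound, combine

$$\tanh(x+u)+\tanh(x-u)\ge\frac{2\tanh x}{\cosh^2u}\quad(x\ge0),$$

with $r\ge a/\cosh(r/2)$ and $\tanh(Mr)\ge(r/a)\tanh(Ma)$. The total factor lost is $\cosh^{-4}(r/2)=(1+a^2/4)^{-2}\ge1-a^2/2$.

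Since $\frac N2a\tanh(Ma)=C$, Lemma 1 applies with $K=\bar C$. This proves (a).

**The test.** Take $g_k=B_k$. By (7), $G_k=\delta\sum_{i=k}^{M-1}B_i=\delta\phi_k/a^2$. Equation (8) then gives

$$\lambda(g)=\frac{(v-1)^2}{\sum_{k=1}^{M-1}\phi_k^2+a^2\sum_{k=0}^{M-1}B_k^2}=v-1.$$

Now take $j=\lfloor\theta\rfloor$, and let $v^{(j)}$ be the value of $v$ when $\theta$ is replaced by $j$. The weights (3) are proportional to the corresponding $B_k$. For fixed weights, $\lambda$ increases with $|\delta|$. So these weights have $\lambda\ge v^{(j)}-1$.

The bound in Lemma 4 is increasing in $y$, so we may use $y=(N-5)\log v^{(j)}\le\theta$. The function $\theta\mapsto C$ is 1-Lipschitz. By (9),

$$\frac y2\ge C-1-\frac{j^3}{4N^2}-\frac{5j}{2N}\ge C-5.$$

Lemma 4 and $j(j+1)\le(18+\theta)^2$ prove (b). Part (c) follows from Lemma 5. ∎

### C.2 Proof of Corollary 1

Put $\epsilon_N=|\vartheta|M/(|\tau|N)\to0$. Let $J$ be the $M\times M$ lower triangular matrix of ones, so that $\|J\|\le M$. Then $S=\{I+\vartheta J/(\tau N)\}\,\delta J$.

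For any $A$, the norm $\|b\|$ is thus at most its value under the constant effect $(1+\epsilon_N)\tau$. The pair $(A,v)$ constructed for that constant effect satisfies Lemma 2. Since $\theta M/N\to\infty$ and $M/N\to0$, we obtain $K=(1+o(1))\theta/2$.

The weights (3) are positive, so the kink changes each $G_k$ by a factor in $[1-\epsilon_N,1+\epsilon_N]$. It therefore changes $\lambda(g)$ by a factor $1+o(1)$. Lemma 4 gives $E\log(1/p^*)\ge(1-o(1))\theta/2$, and Lemma 5 applies. ∎

### C.3 Proof of Theorem 2

Here $s_k=d(k+1)$ with $d=\vartheta/(\sigma N)$. Define $a>0$ by $a^4=d^2/N$. The claimed exponent is $Na/\sqrt2$. We have $a\to0$, $Ma\to\infty$ and $Na\asymp N^{1/4}$.

**The null.** Put $\rho=e^{-1/N}$ and $\tilde a=(1+M/N)a$. The equation

$$(1-\rho)^2-4\rho\sinh^2(w/2)=\mathrm i\,\tilde a^2$$

has a solution $w=ae^{-\mathrm i\pi/4}(1+o(1))$. With $\zeta=e^{-w}$, we have $|\zeta|<\rho$ for large $N$. Comparing zeros and leading coefficients gives

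$$(1-\rho z)(1-\rho/z)-\mathrm i\,\tilde a^2=(\rho/\zeta)(1-\zeta z)(1-\zeta/z).$$

Let $q(z)=(1-\zeta z)(1-\bar\zeta z)$ and $v=\rho^2/|\zeta|^2$. Taking squared moduli on the unit circle yields

$$|1-\rho z|^4+\tilde a^4=v|q(z)|^2. \tag{10}$$

Take $A=(1-\rho z)^2/q$. By (10), $|A|^2\le v$ on the circle.

The vector $b$ consists of the first $M$ coefficients of $d\{(1-\rho z)/(1-z)\}^2/q$. On the first $M$ coefficients, multiplication by $(1-\rho z)/(1-z)=1+(1-\rho)z/(1-z)$ has norm at most $1+M/N$. Hence $\|b\|^2/N\le\tilde a^4\|1/q\|^2$. Parseval's identity and (10) give $\Psi(A)\le v$.

Also $|kc_k|=|2\rho^k-\zeta^k-\bar\zeta^k|\le4\rho^k$, so $\beta=O(\log N)$. Finally, $\log v=2\operatorname{Re}w-2/N\sim\sqrt2\,a$. Lemma 2 gives $K\sim Na/\sqrt2$.

**The test.** Let $F(x)=e^{-x/\sqrt2}\cos(x/\sqrt2)$. Then $F''(x)=e^{-x/\sqrt2}\sin(x/\sqrt2)$, so $\int_0^\infty(F^2+F''^2)=1/\sqrt2$.

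Fix a smooth function $\chi$ equal to one on $[0,\frac12]$ and zero on $[1,\infty)$. In (4), replace the $j$th weights by

$$g_k=F_k-2F_{k+1}+F_{k+2},\qquad F_k=F(jk/N)\,\chi(k/M).$$

The resulting p-value is valid and uses no unknown parameter. Summing twice gives $G_k=dF_k$. Since $F_0=1$,

$$1/\lambda(g)=\sum_{k\ge1}F_k^2+a^{-4}\sum_{k\ge0}g_k^2.$$

Take $j=\lceil Na\rceil$. Because $Mj/N\to\infty$, the function $F(x)\chi\{xN/(Mj)\}$ agrees with $F$ on any fixed bounded interval for large $N$. It and its first two derivatives are bounded by a fixed multiple of $e^{-x/\sqrt2}$. Dominated convergence of the Riemann sums gives

$$a/\lambda(g)\to\int_0^\infty(F^2+F''^2)=1/\sqrt2.$$

By Lemma 4, $E\log(1/p)\ge(1-o(1))Na/\sqrt2-O(\log N)$. Lemma 5 completes the proof. ∎

### C.4 Proof of Theorem 3

For the second claim, apply $p^*$ to the first $N+\lceil N^{3/4}\rceil$ observations and use Corollary 1.

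For the first claim, put $\delta=\tau/\sigma$, $L=\lceil N^{3/4}\rceil$, $h=N+L$ and $r=2^{-1/4}|\delta|/\sqrt N$. Let $\xi_1,\dots,\xi_h$ be independent $\mathcal N(0,r^2)$, and extend them by $\xi_{t+h}=-\xi_t$. This sequence is stationary and Gaussian. So is

$$V_t=\tfrac12\sum_{k=0}^{h-1}\xi_{t-k},$$

which satisfies $V_t-V_{t-1}=\xi_t$ and $V_{t+h}=-V_t$.

Take the null $Y_t=f(x_t)+\tau/2+\sigma(V_t+\varepsilon_t)$, with $V$ independent of $\varepsilon$. In Lemma 1 we then have $T=I+\operatorname{Cov}(V)\succeq I$. The mean is $m_t=-\delta/2$ for $t\le N$ and $m_t=\delta/2$ for $t>N$.

**The covariance term.** The quantity $\log\det T+\operatorname{tr}T^{-1}-n$ is twice the divergence between two centred laws. It can only increase if we extend both to $2h\ge n$ observations.

On that full period, $\operatorname{Cov}(V)$ is circulant. Its nonzero eigenvalues are $2r^2/\{4\sin^2(\omega_j/2)\}$, where $\omega_j=(2j-1)\pi/h$ and $1\le j\le h$. With $\psi(x)=\log(1+x)-x/(1+x)$, the covariance term is at most

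$$\sum_{j=1}^h\psi\Big(\frac{2r^2}{4\sin^2(\omega_j/2)}\Big)\sim\frac{h\sqrt2\,r}{2\pi}\int_{-\infty}^\infty\psi(x^{-2})\,dx\sim\frac{Nr}{\sqrt2}.$$

Here the integral equals $2\pi-\pi=\pi$. The Riemann sums converge because $r\to0$, $hr\to\infty$, $\psi$ is increasing, and $4\sin^2(\omega/2)\ge4\omega^2/\pi^2$ on $[-\pi,\pi]$.

**The mean term.** The ridge regression identity gives

$$m'T^{-1}m=\min_{\xi\in\mathbb R^h}\big\{\|m-V(\xi)\|^2+\|\xi\|^2/r^2\big\},$$

where the first norm runs over $1\le t\le2N$. Choose $\xi_{N+1+k}$ proportional to $e^{-r|k|}$ for $|k|\le L$, with sum $\delta$. Set $\xi$ to zero on the other residues modulo $h$.

The neighbouring copies of this block, which have the opposite sign, end at index 1 and begin at index $2N+1$. So within the sample, $V_t$ starts at $-\delta/2$ and changes only through the central block. Since $r\to0$ and $rL\to\infty$, geometric sums give

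$$\|m-V(\xi)\|^2\sim\frac{\delta^2}{4r},\qquad\frac{\|\xi\|^2}{r^2}\sim\frac{\delta^2}{4r}.$$

Combining the two terms,

$$\mathrm{KL}\le\frac{1+o(1)}2\Big(\frac{Nr}{\sqrt2}+\frac{\delta^2}{2r}\Big)=(2^{-1/4}+o(1))\frac{|\tau|\sqrt n}{2\sigma}.$$

The tail bound in Lemma 1 completes the proof. ∎
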